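# A Rate–Distortion Law for Federated Representation Learning in the Under-Parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In under-parameterized federated representation learning (FRL), clients fit a model of width $k$ to a ground truth of rank $r>k$. The guarantee of Liu, Shen and Yang (2024) for their algorithm FLUTE requires order $\epsilon^{-2}$ samples per client even when the labels are noiseless, because the omitted features perturb the gradients. In this paper, we determine how much of this error any algorithm can remove. Consider Gaussian inputs in dimension $d$, label noise $\sigma^2$, polynomially many clients, and $N$ samples per client, where $r\ll N\ll d$. Among all algorithms that follow FLUTE's communication pattern for $T$ rounds of $s$ bits, the minimax squared error is asymptotically
$$\frac kN\Big[\sigma^2+D(Ts/d)\Big],$$
where $D$ is Shannon's distortion–rate function of the omitted spectrum. Thus omitted features act exactly as label noise until they are broadcast, and interaction offers no shortcut. For a flat omitted spectrum, two rounds reach the error of a least-squares head on the optimal representation, whereas improving it by one percent takes $\tilde\Theta(r/k)$ rounds of FLUTE's size. We also prove a barrier of the same kind for learning the representation itself.

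## 1 Introduction

In FRL, clients share a low-dimensional representation and keep personalized heads. When the representation can express every client's ground truth and the labels are noiseless, the error decays geometrically in the number of rounds, and the sample size depends only logarithmically on the target accuracy (Collins et al., 2021).

Liu, Shen and Yang (2024) initiated the study of the *under-parameterized* regime, in which a wide model is too expensive to store or transmit. Their algorithm FLUTE recovers the best rank-$k$ approximation of the ground truth. Its guarantee requires $N\propto\epsilon^{-2}$ even at $\sigma=0$. They attribute this to a gradient discrepancy caused by the omitted features, liken that discrepancy to noise, and argue in their Remark 5.6 that the resulting growth in sample size is essential.

Is it essential for every algorithm that communicates as little as FLUTE does? Two standard kinds of lower bound cannot decide this.

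- **Statistical lower bounds.** With noiseless labels, slightly more than $r$ samples per client, and many clients, one can learn the rank-$r$ model and truncate it. The pooled data impose no error floor.
- **Lower bounds for computing singular vectors.** If clients know their own models and the spectral gap is constant, subspace iteration needs only logarithmically many rounds.

The obstruction must therefore come from finite samples and limited communication together. Our contributions are as follows.

- **Lower bound.** Every algorithm with FLUTE's communication pattern has squared error at least about $\frac kN[\sigma^2+D(Ts/d)]$. Messages and local computation are arbitrary. The bound holds for every omitted spectrum, at a constant spectral gap.
- **Matching algorithm.** An algorithm we call FIFE attains this bound, including the leading constant, when there are polynomially many clients. We also show that the floor disappears if the server keeps a wide model and exchanges $d$ numbers per round with each client individually.
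- **Technical contributions.** Correcting a head amounts to estimating inner products between a client's inputs and its omitted features. The labels make these two objects dependent. We give an exact simulation of the labels that restores independence at negligible cost in entropy. For the representation, we prove an inner-product bound that remains valid when the inner products are observed with arbitrarily small noise.

## 2 Related Work

**Representation learning.** Minimax lower bounds for shared linear representations appear in Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026). Duan and Wang (2023) allow deviations from low rank. These bounds apply to estimators that see all the data, so they cannot detect the effect studied here.

**Low-rank approximation with limited resources.** Simchowitz et al. (2018) bound the number of matrix–vector queries needed for PCA. Kacham and Woodruff (2023) bound the number of rounds of linear measurements. At a constant gap, the resulting round bounds are at most logarithmic. Price and Xun (2024) prove one-pass space bounds. Our round bound allows arbitrary messages and can be nearly linear in $d$. Sharan et al. (2019) and Dagan et al. (2019) prove memory lower bounds for noiseless linear problems, where the obstacle is storing the samples. Here the obstacle is transmitting parameters that do not appear in the output.

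**Communication for inner products.** The closest technical precedents are the linear lower bound for Gap-Hamming (Chakrabarti and Regev, 2012; Sherstov, 2012), the information-theoretic analysis of correlation estimation by Hadar et al. (2019), and the non-interactive rate–distortion theory of matrix products of Ordentlich and Polyanskiy (2024). Our Lemma A.2 is an elementary inequality in this tradition, and we claim no novelty for it alone. To our knowledge, the law above and the reduction behind it are new.

## 3 Problem Formulation

**Notations.** Logarithms and entropies are in base 2, and $h$ denotes differential entropy. The letters $c,C$ denote positive absolute constants. We write $\lambda_j(\mathbf A)$ for the $j$-th singular value of $\mathbf A$, and $\mathbf A_k$ for its best rank-$k$ approximation.

**Low-dimensional linear representation.** There are $M$ clients. Client $i$ has $N$ independent samples
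$$y_{ij}=x_{ij}^\top\phi_i+\xi_{ij},\qquad x_{ij}\sim\mathcal N(0,\mathbf I_d),\quad \xi_{ij}\sim\mathcal N(0,\sigma^2).$$
Let $\mathbf\Phi=[\phi_1,\dots,\phi_M]$. As in Liu et al. (2024), the target of client $i$ is the $i$-th column $\phi_i^*$ of $\mathbf\Phi_k$.

Fix an *omitted spectrum* $\mu_1\ge\dots\ge\mu_m>0$, and put $r=k+m\le d$ and $\tau=\sum_l\mu_l$. We assume $0\le\sigma^2\le\tau$ throughout. The class $\mathcal C$ consists of all $\mathbf\Phi$ of rank at most $r$ such that
$$\lambda_k(\mathbf\Phi)\ge2\lambda_{k+1}(\mathbf\Phi),\qquad \lambda_{k+l}(\mathbf\Phi)^2\le M\mu_l\ \ (l\le m),\qquad \max_i\|\phi_i\|^2\le d\tau .$$
The distortion–rate function of the omitted spectrum is
$$D(R)=\min\Big\{\sum_l\mu_l4^{-R_l}:\ R_l\ge0,\ \sum_lR_l\le R\Big\}.\tag{1}$$
This is the reverse water-filling formula for a Gaussian vector with variances $\mu_l$ (Cover and Thomas, 2006). We have $D(0)=\tau$. For the flat spectrum $\mu_l=\tau/m$, we have $D(R)=\tau4^{-R/m}$.

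**Definition 3.1 ($(T,s)$-algorithm).** Let $s\ge d$. Each of $T$ rounds has three steps.

1. The server broadcasts $s$ bits and sends each client $\lceil s/d\rceil$ private bits.
2. Each client computes $\lceil s/d\rceil$ private bits and an element of a fixed abelian group of order at most $2^s$.
3. The server receives the private bits and the sum of the group elements.

Finally, client $i$ outputs any vector $\hat\phi_i\in\mathbb R^d$. Memory, computation and shared randomness are unlimited.

FLUTE broadcasts a $d\times k$ matrix, exchanges $k$ head coordinates with each client, and uses the representation gradients only through their sum. With $b$-bit numbers it therefore fits this definition with $s=kdb$. The sum is also what secure aggregation would reveal. We study
$$\mathcal E^*(T,s)=\inf_{(T,s)\text{-algorithms}}\ \sup_{\mathbf\Phi\in\mathcal C}\ \frac1M\sum_i\mathbb E\|\hat\phi_i-\phi_i^*\|^2 .$$

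## 4 The FIFE Algorithm

### 4.1 Challenges

The difficulty is already present when the representation is known.

**Example 1.** Let $k=1$ and $\sigma=0$, and let the representation be the first coordinate. A client has $\phi=(w,t)$ and labels $y=aw+\mathbf Xt$, where $a$ is the first column of its design. Its least-squares head has error $\langle x,t\rangle/\|a\|$, where $x=\mathbf X^\top a/\|a\|$ is standard Gaussian. The squared error is about $\|t\|^2/N$.

To correct this error, someone must evaluate $\langle x,t\rangle$. Only the client knows $x$, and its $N\ll d$ samples say little about $t$. The server can learn the omitted features from other clients, but describing them is expensive.

### 4.2 FIFE for Linear Models

FIFE (**F**ederated learn**I**ng with **F**eature **E**ncoding) broadcasts compressed omitted features. Clients use them as temporary covariates, as in classical regression adjustment. Its parameters are a rate $R\ge0$ and a tolerance $\beta\in(0,1/2)$. Let $\theta=\beta/(8d)$ and $K=\tau M^{1/4}$, and let $(R_l)$ attain (1).

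**Client upload.** Client $i$ draws a uniform pair $(a_i,b_i)\in[d]^2$ from the shared randomness and computes
$$Z_i=y_{i1}y_{i2}(x_{i1})_{a_i}(x_{i2})_{b_i}.$$
This is one entry of the two-sample moment estimator used by Kong et al. (2020). The client sends a random sign $\chi_i$ whose mean is $Z_i/K$ clipped to $[-1,1]$.

**Server broadcast.** Let $\hat{\mathbf\Sigma}$ be the symmetric part of $\frac{Kd^2}M\sum_i\chi_ie_{a_i}e_{b_i}^\top$. Let $\hat u_1,\hat u_2,\dots$ be its eigenvectors in decreasing order of eigenvalue. The server broadcasts two things.

- An orthonormal $\mathbf B\in\mathbb R^{d\times k}$, taken from a net, with $\|\mathbf B\mathbf B^\top-\sum_{j\le k}\hat u_j\hat u_j^\top\|\le\theta$.
- For each $l\le m$, the index of the vector $c_l$ whose line is closest to $\hat u_{k+l}$, among $\lceil d\,2^{R_ld}\ln(1/\theta)\rceil$ shared uniform unit vectors.

**Client update.** Let $\mathbf Q$ be an orthonormal basis of $\mathrm{span}(\mathbf B,c_1,\dots,c_m)$ whose first $k$ columns are $\mathbf B$. Client $i$ regresses its other $N-2$ labels on $\mathbf Q^\top x$. It keeps the first $k$ coefficients $\hat w_i$ and outputs $\mathbf B\hat w_i$. The final model has width $k$.

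## 5 Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1 (Lower bound).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds. If $N\ge C_\delta r$, $d\ge C_\delta N$ and $d\le M\le e^{\sqrt d}$, then for all $T$ and $s$,*
$$\mathcal E^*(T,s)\ \ge\ (1-\delta)\frac kN\Big[\sigma^2+D\Big((1+\delta)\frac{Ts}d\Big)\Big]-\frac{Ck\tau}{\delta M}.$$

**Theorem 5.2 (Upper bound).** *Suppose $N\ge r+k+3$, $d\ge3$, $M\ge C(d^4/\beta)^4$ and $(T-1)s\ge Rd+Ckd\log(d/\beta)$. Then FIFE is a $(T,s)$-algorithm, and it gives*
$$\mathcal E^*(T,s)\ \le\ \frac k{N-r-3}\big[\sigma^2+D(R)\big]+\beta\tau .$$

**Corollary 5.3 (Optimal error and round complexity).** *Suppose $r/N\to0$, $N/d\to0$, $Cd^{20}\le M\le e^{\sqrt d}$ and $s\ge Ckd\log d$.*

*(a) If $T\to\infty$ and $D(Ts/d)/\tau$ is bounded away from zero, then*
$$\mathcal E^*(T,s)=(1+o(1))\frac kN\big[\sigma^2+D(Ts/d)\big].$$

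*(b) Let the spectrum be flat, $\sigma=0$ and $s=o(md)$. Fix $\vartheta>0$ and consider the target error $\vartheta^2k\tau/N$. If $\vartheta>1$, two rounds suffice. If $\vartheta<1$, the least number of rounds is*
$$(1+o(1))\frac{(r-k)d}{s}\log\frac1\vartheta .$$

**Remark 5.4.** For a flat spectrum and $Ts=O(md)$, squared error $\epsilon^2$ requires $N\gtrsim k\tau/\epsilon^2$ in the range of Theorem 5.1, even without label noise. So the $\epsilon^{-2}$ in FLUTE's guarantee cannot be improved there until the total traffic is large enough to carry the over-parameterized model. With $s=\Theta(kd\log d)$ and $r\ge2k$, this takes order $r/(k\log d)$ rounds.

The conclusion also holds in the metric of Liu et al. Suppose $N\ge Cr$, $d\ge CN$, $d\le M\le e^{\sqrt d}$ and $Ts\le md$. Then every algorithm has, on some $\mathbf\Phi\in\mathcal C$,
$$\mathbb P\Big(\frac1M\sum_i\|\hat\phi_i-\phi_i^*\|\ge c\sqrt{k\tau/N}\Big)\ge c.\tag{2}$$

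**Remark 5.5.** At most $R$ indices in (1) receive more than one bit, so $D(R)\ge\frac14\sum_{l>R}\mu_l$. For $\mu_l\propto l^{-a}$ with $a>1$, the main term of Theorem 5.1 therefore decays no faster than $T^{1-a}$ while $Ts/d\ll m$. A constant spectral gap does not give geometric convergence at a fixed sample size.

**Remark 5.6.** The lower bound uses only the number of bits that enter and leave a block of consecutive clients. It therefore also holds with unlimited individual messages, provided that the server visits clients in the order $1,\dots,M$ and carries only $s$ bits of memory from one client to the next.

Some restriction of this kind is necessary.

**Proposition 5.7 (Individual links remove the floor).** *Let $M$ be as in Theorem 5.2 and $N\ge C(r+\log(d/\beta))$. If private messages may have $Cd\log(d/\beta)$ bits, then $O(\log(d/\beta))$ rounds achieve error at most $\frac{k\sigma^2}{N-r-3}+\beta\tau$ on $\mathcal C$.*

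Here each client exchanges only $d$ numbers per round, but the server holds a width-$r$ representation and serves clients separately.

### 5.2 Proof Sketch

**Challenges of the analysis.** Example 1 suggests a two-party problem in which one party holds $t$ and the other holds $x$. Three issues arise. The labels depend on both inputs, so the inputs are not independent. One broadcast can help many clients at once. Finally, the sharp constant requires showing that uplink bits are worth much less than broadcast bits.

**Main steps of the proof.** We isolate a block in which each omitted feature is used by $L$ clients, and give all the omitted features to the outside. First, we reduce head estimation to estimating $k$ inner products per client. Second, we represent the unknown head's contribution to a label as an inner product of $t$ with artificial noise added to $x$. Publishing the heavily perturbed $x$ then makes the inputs conditionally independent. Third, we lower bound the error by a product of entropy powers. Incoming bits are divided among $m$ features, while outgoing bits are divided among $Lmk$ input vectors. Taking $L$ large gives (1).

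## 6 Extension to the Representation

Theorem 5.1 concerns the heads. When $d>M$, the usual cost of estimating the representation is larger than that of the heads by a factor $d/M$. Omitted features act as noise for this part too.

**Theorem 6.1.** *Let $d$ be even, $N\le d/32$, $n_0=\lceil d/N\rceil$, $r=k(n_0+1)\le d/4$ and $M\ge rn_0$. There is a random $\mathbf\Phi$ of rank $r$, with $\mathbb E\|\mathbf\Phi-\mathbf\Phi_k\|_F^2\le M\tau$, that has the following properties.*

1. *The pooled data determine $\mathbf\Phi$ with error tending to zero as $\sigma\to0$.*
2. *For every $0<\sigma^2\le\tau$, every $(T,s)$-algorithm with $Ts\le rd$ satisfies*
$$\frac1M\sum_i\mathbb E\|\hat\phi_i-\phi_i^*\|^2\ge c\,\frac{kd\,\tau}{MN}.$$

This result is less precise than Theorem 5.1. Its constant is not sharp, and its instance places a strong signal on a minority of the clients and lies outside $\mathcal C$.

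## 7 Conclusion

Under FLUTE's communication pattern, the noise caused by under-parameterization equals the distortion with which the omitted features can be broadcast. Training wide and then truncating can therefore be more accurate than every algorithm with the communication budget of the narrow model.Two questions remain open. Our lower bound needs only $M\ge d$, but the matching algorithm uses a large, unoptimized polynomial number of clients and exhaustive codebook search. We also do not know the exact law for the representation when every client carries signal.

## A Analysis of the Lower Bound

### A.1 Preliminaries

We use three standard facts.

- **(F1)** Conditioning on the transcript of a two-party protocol does not increase the mutual information between the inputs.
- **(F2)** Independent inputs remain independent given the transcript. In that case, the transcript's information about either input is at most the number of bits sent by its holder.
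- **(F3)** For $a\ge b$, all singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

The first two follow from the chain rule, since each message is conditionally independent of the receiver's input given the sender's input and the earlier messages. We treat all randomness of the algorithm as shared and condition on it.

Rescale so that $\tau=1$. It suffices to prove Theorem 5.1 for $\delta\le1/2$, with $O(\delta)$ in place of $\delta$ in the main term. Put
$$p=d-k,\qquad\gamma=16\mu_1,\qquad\rho_l^2=(1-\delta)m\mu_l.$$
Draw $t_l$ uniformly from the ball of radius $\rho_l$ in $\mathbb R^p$, and draw $w_i\sim\mathcal N(0,\gamma\mathbf I_k)$, all independently. Let $\ell(i)\in[m]$ be congruent to $i$ modulo $m$, and set
$$\phi_i=(w_i,t_{\ell(i)}).$$

**Proposition A.1.** *Under the hypotheses of Theorem 5.1, the estimates $\hat w_i$ computed by the clients of any $(T,s)$-algorithm satisfy*
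$$\frac1M\sum_i\mathbb E\|\hat w_i-w_i\|^2\ge(1-O(\delta))\frac kN\Big[\sigma^2+D\Big((1+O(\delta))\frac{Ts}d\Big)\Big].$$

### A.2 Proof of Theorem 5.1

Steps 1–3 prove Proposition A.1. Let $L=\lceil1/\delta\rceil$ and $n=Lm$. Disjoint blocks of $n$ consecutive clients cover all but a $\delta$ fraction of the clients, so it suffices to consider one block.

Bob simulates this block. Alice knows $t=(t_l)_l$ and simulates the server and all other clients. In each round, Bob sends the block's private bits and the sum of its group elements. Each party therefore sends at most
$$S=T\big(s+n\lceil s/d\rceil\big)\le(1+\delta)Ts$$
bits in total.

#### A.2.1 Step 1: From Heads to Inner Products

Let $\mathbf A_i\in\mathbb R^{N\times k}$ be the first $k$ columns of client $i$'s design, with singular values $a_{ij}$. By (F3), with probability at least $1-\delta$, every $a_{ij}^2$ in the block lies in $[(1-\delta)N,(1+\delta)N]$. Condition on any such matrices $\mathbf A_i$.

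Rotate each client's samples and head using the singular vectors of $\mathbf A_i$. The data become
$$y_{ij}=\langle x_{ij},t_{\ell(i)}\rangle+\begin{cases}a_{ij}v_{ij}+\xi_{ij},&j\le k,\\ \xi_{ij},&j>k.\end{cases}$$
Here $x_{ij}\sim\mathcal N(0,\mathbf I_p)$, the rotated head coordinates $v_{ij}\sim\mathcal N(0,\gamma)$, and the noises are all independent.

For $j\le k$, drop the indices and write
$$f=\langle x,t_{\ell(i)}\rangle,\qquad\zeta=av+\xi,\qquad\nu=\gamma a^2+\sigma^2.$$
Gaussian regression gives $v=(\gamma a/\nu)\zeta+v^\perp$. The term $v^\perp$ has variance $\gamma\sigma^2/\nu$ and is independent of $\zeta$ and all the data. Given an estimate $\hat v$, define $\hat f=y-\nu\hat v/(\gamma a)$. Then
$$\mathbb E(\hat v-v)^2=\frac{\gamma\sigma^2}\nu+\frac{\gamma^2a^2}{\nu^2}\,\mathbb E(\hat f-f)^2\ \ge\ \frac{\sigma^2+\mathbb E(\hat f-f)^2}{(1+\delta)^3N}.\tag{3}$$
The inequality uses $\mu_1\ge1/m$, which gives $\gamma a^2\ge8N/m\ge\sigma^2/\delta$.

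#### A.2.2 Step 2: Restoring Independence

We now generate the same data in a different way. Let $\kappa^2=4N/m$. Then
$$\kappa^2\|t_l\|^2\le4N\mu_1\le\nu_{ij}/2.$$
For $j\le k$, draw fresh $g_{ij}\sim\mathcal N(0,\mathbf I_p)$. Given $t$, also draw independent
$$\eta_{ij}\sim\mathcal N\big(0,\ \nu_{ij}-\kappa^2\|t_{\ell(i)}\|^2\big).$$
Define
$$\tilde x_{ij}=x_{ij}+\kappa g_{ij},\qquad y_{ij}=\langle\tilde x_{ij},t_{\ell(i)}\rangle+\eta_{ij}.$$
Given all the $x_{ij}$ and $t$, the variables $y_{ij}-f_{ij}$ are independent $\mathcal N(0,\nu_{ij})$. Hence the joint law of $t$ and the data is unchanged, and so is each $\mathbb E(\hat f_{ij}-f_{ij})^2$.

For $j>k$, put $\tilde x_{ij}=x_{ij}$. Let $\mathcal P_0$ consist of all the $\tilde x_{ij}$, all the $\langle\tilde x_{ij},t_{\ell(i)}\rangle$, and the $\xi_{ij}$ with $j>k$. Reveal $\mathcal P=(\mathcal P_0,\eta)$ to both parties.

Every label in the block is now public. Bob's only private input is $x=(x_{ij})_{j\le k}$. Given $\mathcal P$, the vectors $t_1,\dots,t_m$ and Bob's vectors are mutually independent. Each of Bob's vectors is Gaussian with covariance $\alpha\mathbf I_p$, where
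$$\alpha=\kappa^2/(1+\kappa^2)\ge1-\delta.$$

It remains to bound the entropy of $t_l$. The variable $\mathcal P_0$ reveals $LN$ linear measurements of $t_l$, in directions independent of it. Given $\mathcal P_0$, the vector $t_l$ is therefore uniform on a ball in a translate of a subspace $H_l$ of dimension
$$q=p-LN\ge(1-\delta)d.$$
All entropies of $t_l$ below are taken within this translate.

Write the squared radius of this ball as $\rho_l^2W$. Then $W\sim\mathrm{Beta}(q/2+1,LN/2)$, so $\mathbb EW^{-1}=p/q$ and $\mathbb E\log W\ge\log(q/p)$.

Only $Lk$ of the variables $\eta_{ij}$ depend on $t_l$. Each has conditional variance between $\nu_{ij}/2$ and $\nu_{ij}$, so together they reveal at most $Lk/2$ bits. If $V_q$ is the volume of the unit $q$-ball, we obtain
$$h(t_l\mid\mathcal P)\ge\log V_q+\frac q2\log\frac{\rho_l^2q}p-\frac{Lk}2.\tag{4}$$

#### A.2.3 Step 3: Accounting for the Transcript

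**Lemma A.2.** *Let $x,t$ be independent random vectors with finite second moments. Suppose $t$ lies in a translate of a $q$-dimensional subspace $H$, with projector $P_H$. For every function $g$,*
$$\mathbb E\big(g(x)-\langle x,t\rangle\big)^2\ge\frac q{(2\pi e)^2}\,4^{[h(P_Ht)+h(P_Hx)]/q}.$$

*Proof.* Let $\mathbf\Sigma_t$ and $\mathbf\Sigma_x$ be the covariances of $P_Ht$ and $P_Hx$, viewed on $H$. Conditioning on $x$ shows that the error is at least
$$\mathbb E\big[(P_Hx)^\top\mathbf\Sigma_tP_Hx\big]\ge\mathrm{tr}(\mathbf\Sigma_t\mathbf\Sigma_x)\ge q\,(\det\mathbf\Sigma_t\det\mathbf\Sigma_x)^{1/q},$$
where the last step is AM–GM. A vector in $H$ with covariance $\mathbf\Sigma$ has entropy at most $\frac12\log\det(2\pi e\mathbf\Sigma)$. Apply this to both determinants. ∎

Let $\Pi$ be the transcript, and define
$$J_l=I(t_l;\Pi\mid\mathcal P)+\frac1{Lk}\sum_{\ell(i)=l,\ j\le k}I(x_{ij};\Pi\mid\mathcal P)\ \ge0.$$
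Mutual information is superadditive over independent coordinates. Together with (F2), this gives
$$\sum_lJ_l\le I(t;\Pi\mid\mathcal P)+\frac{I(x;\Pi\mid\mathcal P)}{Lk}\le(1+\delta)S.\tag{5}$$

Given $(\mathcal P,\Pi)$, the inputs $t$ and $x$ are independent, and $\hat f_{ij}$ is a function of $x$. The best such function is $\langle x_{ij},\mathbb E[t_{\ell(i)}\mid\mathcal P,\Pi]\rangle$, which depends on $x$ only through $x_{ij}$. Thus Lemma A.2 applies conditionally. Moreover,
$$h(P_{H_l}x_{ij}\mid\mathcal P,\Pi)\ge\frac q2\log(2\pi e\alpha)-I(x_{ij};\Pi\mid\mathcal P).$$

Use (4), and apply Jensen's inequality over $(\mathcal P,\Pi)$ and over the $Lk$ pairs belonging to $l$. This yields
$$\frac1{Lk}\sum_{\ell(i)=l,\ j\le k}\mathbb E(\hat f_{ij}-f_{ij})^2\ \ge\ \alpha\cdot\frac qp\cdot\frac{qV_q^{2/q}}{2\pi e}\cdot2^{-Lk/q}\cdot\rho_l^2\,4^{-J_l/q}.$$
By Stirling's formula, $qV_q^{2/q}\to2\pi e$. The right-hand side is therefore at least $(1-O(\delta))\,m\mu_l4^{-J_l/q}$.

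Averaging over $l$ and using (1) and (5) gives the lower bound
$$(1-O(\delta))\,D\big((1+\delta)S/q\big).$$
Substituting this into (3) proves Proposition A.1. ∎

#### A.2.4 Combining the Steps

Let $\mathbf P$ have columns $(w_i,0)$, and let $\mathbf Z=\mathbf\Phi-\mathbf P$. Let $\mathcal G$ be the event
$$\lambda_k(\mathbf P)^2\ge4M\mu_1,\qquad\big\|[t_1/\rho_1,\dots,t_m/\rho_m]\big\|^2\le1+\delta/3,\qquad\max_i\|\phi_i\|^2\le d.$$
Each $t_l/\rho_l$ is a normalized Gaussian vector multiplied by a scalar in $[0,1]$. Hence (F3) gives $\mathbb P(\mathcal G^c)\le CMe^{-c_\delta d}$ for some $c_\delta>0$.

On $\mathcal G$, Weyl's inequality gives
$$\lambda_{k+l}(\mathbf\Phi)^2\le\lambda_l(\mathbf Z)^2\le(1+\delta/3)\lceil M/m\rceil\rho_l^2\le M\mu_l.$$
Also $\lambda_k(\mathbf\Phi)\ge\lambda_k(\mathbf P)$. Thus $\mathbf\Phi\in\mathcal C$ on $\mathcal G$.

Let $\mathbf V$ project onto the row space of $\mathbf P$. This space is uniformly distributed and independent of $\mathbf Z$, so $\mathbb E\|\mathbf Z\mathbf V\|_F^2\le k$. Apply Lemma A.3 below to $\mathbf P+\mathbf Z(\mathbf I-\mathbf V)$, with perturbation $\mathbf Z\mathbf V$. It gives
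$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf\Phi_k-\mathbf P\|_F^2\big]\le16k.\tag{6}$$

Now take an algorithm with worst-case error $\mathcal E$. Project its outputs onto the ball of radius $\sqrt d$. This does not increase its error on $\mathcal C$, since $\|\phi_i^*\|\le\|\phi_i\|$. Let $\hat w_i$ be the first $k$ coordinates of the output. By (6),
$$\frac1M\sum_i\mathbb E\|\hat w_i-w_i\|^2\le(1+\delta)\mathcal E+(1+\delta^{-1})\frac{16k}M+Cd\sqrt{\mathbb P(\mathcal G^c)}.$$
Since $M\le e^{\sqrt d}$ and $d$ is large, the last term is at most $1/M$. Proposition A.1 now proves Theorem 5.1. ∎

**Proof of (2).** Put $\varrho^2=k/N$. For the flat spectrum and $Ts\le md$, Proposition A.1 with a fixed small $\delta$ gives mean squared head error at least $c_0\varrho^2$, for an absolute $c_0>0$.

Fix a small $\omega>0$, and suppose (2) fails on all of $\mathcal C$, with $c$ small enough and $C$ large enough. By Markov's inequality and (6), a uniformly chosen client then has $\|\hat w-w\|\le\omega\varrho$ with probability at least $1-\omega$.

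Its local least-squares head $w^0=\mathbf A^+y$ satisfies $\mathbb E\|w^0-w\|^4=O(\varrho^4)$. Let the client output $\hat w$ when $\|\hat w-w^0\|\le\omega^{-1/4}\varrho$, and $w^0$ otherwise. The new error is always at most $\|w^0-w\|+\omega^{-1/4}\varrho$. Outside an event of probability $O(\omega)$, it is at most $\omega\varrho$. Its mean square is thus $O(\sqrt\omega)\varrho^2$, a contradiction for small $\omega$. ∎

#### A.2.5 Auxiliary Lemma

**Lemma A.3.** *Let $\mathbf\Psi=\mathbf P+\mathbf Z$, where $\mathrm{rank}\,\mathbf P\le k$, $\mathbf P^\top\mathbf Z=0$, $\mathbf P\mathbf Z^\top=0$ and $\|\mathbf Z\|\le\lambda_k(\mathbf P)/2$. For every $\mathbf Y$ of rank at most $k$ and every $\mathbf E$,*
$$\|\mathbf Y-\mathbf P\|_F^2\le2\big(\|\mathbf Y-\mathbf\Psi\|_F^2-\|\mathbf Z\|_F^2\big),\qquad\|(\mathbf\Psi+\mathbf E)_k-\mathbf P\|_F\le4\|\mathbf E\|_F.$$

*Proof.* By the Eckart–Young theorem, $\mathbf P$ is a best rank-$k$ approximation of $\mathbf P+2\mathbf Z$. Hence $4\langle\mathbf Y-\mathbf P,\mathbf Z\rangle\le\|\mathbf Y-\mathbf P\|_F^2$. Expanding $\|\mathbf Y-\mathbf\Psi\|_F^2$ gives the first inequality.

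For $\mathbf Y=(\mathbf\Psi+\mathbf E)_k$, optimality gives $\|\mathbf Y-\mathbf\Psi\|_F^2-\|\mathbf Z\|_F^2\le2\langle\mathbf Y-\mathbf P,\mathbf E\rangle$. The second inequality follows from the first. ∎

## B Analysis of FIFE

### B.1 Proof of Theorem 5.2

Set $\tau=1$ and $\mathbf\Sigma=\mathbf\Phi\mathbf\Phi^\top/M$. Note that $\mathrm{tr}\,\mathbf\Sigma\le d$.

**Communication.** The upload takes one round. A net for $\mathbf B$ has size at most $(C/\theta)^{kd}$. The broadcast therefore takes at most $Rd+Ckd\log(d/\beta)$ bits.

**Moment estimate.** Given $(a_i,b_i)$, the variable $Z_i$ has mean $(\phi_i)_{a_i}(\phi_i)_{b_i}$ and second moment at most $16d^2$. Clipping biases each matrix entry by at most $16d^2/K$. The total variance of $\hat{\mathbf\Sigma}$ is at most $K^2d^4/M$. Thus $\varepsilon=\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_F$ satisfies
$$\mathbb E\varepsilon\le17d^3M^{-1/4}.$$

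**Quantization.** The squared sine of the angle between a fixed line and a uniform line is $\mathrm{Beta}(\frac{d-1}2,\frac12)$. It is at most $v\in[0,1]$ with probability at least $v^{d/2}/d$. Consequently
$$\mathbb E\sin^2\angle(c_l,\hat u_{k+l})\le4^{-R_l}+\theta.$$

Let $\mathbf\Sigma'$ have the ordered eigenvalues of $\mathbf\Sigma$ and the eigenvectors $\hat u_j$. The Hoffman–Wielandt inequality gives $\|\mathbf\Sigma'-\hat{\mathbf\Sigma}\|_F\le\varepsilon$, so $\|\mathbf\Sigma'-\mathbf\Sigma\|_F\le2\varepsilon$. Therefore
$$\mathbb E\,\mathrm{tr}\big((\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf\Sigma\big)\le D(R)+\theta+d\theta^2+2\sqrt d\,\mathbb E\varepsilon.\tag{7}$$

**Bias.** Let $\mathbf P^*$ project onto a top-$k$ eigenspace of $\mathbf\Sigma$. By Lemma A.3 and the optimality of $\hat u_1,\dots,\hat u_k$ for $\hat{\mathbf\Sigma}$,
$$\frac1M\|\mathbf B\mathbf B^\top\mathbf\Phi-\mathbf\Phi_k\|_F^2\le2\,\mathrm{tr}\big((\mathbf P^*-\mathbf B\mathbf B^\top)\mathbf\Sigma\big)\le2\sqrt{2k}\,\varepsilon+2d\theta.\tag{8}$$

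**Variance.** The last $N-2$ samples are independent of $\mathbf Q$. Given $\mathbf Q$, the regression residual is Gaussian and independent of $\mathbf Q^\top x$. Hence $\hat w_i$ is conditionally unbiased for $\mathbf B^\top\phi_i$.

A standard Gaussian $a\times b$ matrix $\mathbf G$ with $a>b+1$ has $\mathbb E(\mathbf G^\top\mathbf G)^{-1}=\mathbf I/(a-b-1)$. So the total conditional variance of $\hat w_i$ is at most
$$\frac k{N-r-3}\Big(\sigma^2+\|(\mathbf I-\mathbf Q\mathbf Q^\top)\phi_i\|^2\Big).$$
Average over $i$, and use (7) and (8). The excess over $\frac k{N-r-3}[\sigma^2+D(R)]$ is at most $4d\theta+5\sqrt d\,\mathbb E\varepsilon\le\beta$. ∎

### B.2 Proof of Corollary 5.3

The function $\log D$ is convex, being a partial minimum of a log-sum-exp function. Thus, for $0\le u\le1$,
$$D((1+u)R)\ge D(R)\big(D(R)/\tau\big)^u,\qquad D((1-u)R)\le D(R)\big(\tau/D(R)\big)^u.$$
Apply Theorem 5.1 with $\delta\to0$ slowly enough that its hypotheses hold and $N/(\delta M)\to0$. Apply Theorem 5.2 with $\beta=1/d$ and $R=(T-2)s/d$. Both additive terms are $o(k\tau/N)$, so the displayed inequalities give (a). The same two bounds with $D(R)=\tau4^{-R/m}$ give (b). ∎

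### B.3 Proof of Proposition 5.7

Set $\tau=1$. After FIFE's upload, the server keeps $\mathbf Q=[\hat u_1,\dots,\hat u_r]$ unquantized. By Section B.1, exact least squares on $\mathbf Q$, truncated to the first $k$ coefficients, has error at most $\frac{k\sigma^2}{N-r-3}+\beta/2$.

For a client with remaining data $(\mathbf X,y)$, the server starts at $a=0$ and iterates
$$a\leftarrow a-\mathbf Q^\top\mathbf X^\top(\mathbf X\mathbf Qa-y)/(N-2).$$
Each step sends $\mathbf Qa$ to the client and one $d$-vector back.

Outside an event of probability $Ce^{-cN}$, the matrix $\mathbf Q^\top\mathbf X^\top\mathbf X\mathbf Q/(N-2)$ has spectrum in $[1/2,3/2]$, and $\|\mathbf X\|_F^2,\|y\|^2\le CdN$. The iteration is then a $1/2$-contraction, and all messages have norm $d^{O(1)}$. Using $C\log(d/\beta)$ steps and that many bits per entry computes the solution to within $\beta/(Cd)$.

The server sends the truncated predictor, which the client projects onto the ball of radius $\sqrt d$. Rounding and the exceptional event together add at most $\beta/2$ to the error. ∎

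## C Analysis for the Representation

The labels now overdetermine the unknown parameter, so the simulation in Step 2 is unavailable. We instead draw many conditional copies of Bob's input. This is related to the use of many nearly orthogonal vectors from one rectangle in Sherstov (2012).

### C.1 Inner Products with Side Information

**Lemma C.1.** *For $i\le n$, let $t_i\in\mathbb R^p$ and $\mathbf X_i\in\mathbb R^{N\times p}$ be independent and standard Gaussian, where $N\le p/16$. Put $f=(\mathbf X_it_i)_i$ and $y=f+\zeta$, where $\zeta$ is an independent nondegenerate Gaussian vector. Alice holds $(t,y)$ and Bob holds $(\mathbf X,y)$. If their transcript satisfies $I(t,\mathbf X;\Pi\mid y)\le S$, then*
$$I(f;\Pi\mid y)\le3nN+8SN/p.$$

*Proof.* Let $\Omega=(y,\Pi)$, $L=\lfloor p/(2N)\rfloor$ and $q=LN\in[p/4,p/2]$. Draw $L$ conditionally independent copies of $\mathbf X$ given $(t,\Omega)$. Stack the copies of $\mathbf X_i$ into $\mathbf G_i\in\mathbb R^{q\times p}$. We bound $h(t\mid\mathbf G,\Omega)$ from both sides.

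By conditional independence and (F1),
$$I(t;\mathbf G,\Omega)\le I(t;y)+S+L\,I(t;\mathbf X\mid y)\le S+L\,I(t;\mathbf X,y)\le S+L\,I(f;y).$$
Hence
$$h(t\mid\mathbf G,\Omega)\ge\frac{np}2\log(2\pi e)-S-L\,I(f;y).\tag{9}$$

Next, let $\bar{\mathbf G}_i$ be the restriction of $\mathbf G_i$ to $t_i^\perp$, written in an orthonormal basis. The corresponding restriction of $\mathbf X$ is standard Gaussian and independent of $(t,y)$. So the law of $\bar{\mathbf G}$ given $(t,\Omega)$ has expected relative entropy at most $LS$ from the standard Gaussian law.

Under the standard Gaussian law, $\det(\bar{\mathbf G}_i\bar{\mathbf G}_i^\top)$ is a product of $q$ independent $\chi^2_\nu$ variables, each with $\nu\ge p/2$. For such $\nu$,
$$\mathbb E(\chi^2_\nu/p)^{-p/8}=(p/2)^{p/8}\,\frac{\Gamma(\nu/2-p/8)}{\Gamma(\nu/2)}\le\Big(\frac{p/2}{p/8-1}\Big)^{p/8}\le8^{p/8}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q2^F$ with $F=-\frac p8\sum_i\log\det(\bar{\mathbf G}_i\bar{\mathbf G}_i^\top/p)$. Since $\mathbf G_i\mathbf G_i^\top\succeq\bar{\mathbf G}_i\bar{\mathbf G}_i^\top$, we get
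$$\sum_i\mathbb E\log\det(\mathbf G_i\mathbf G_i^\top)\ge nq\log(p/8)-8LS/p.\tag{10}$$

Now change variables from $t_i$ to $\mathbf G_it_i$ together with the component of $t_i$ in $\ker\mathbf G_i$. The vectors $\mathbf G_it_i$ form $L$ copies of $f$, each with the same joint law with $\Omega$. Each kernel component has expected squared norm at most $p$. Therefore
$$h(t\mid\mathbf G,\Omega)\le L\,h(f\mid\Omega)+\frac{n(p-q)}2\log\frac{2\pi ep}{p-q}-\frac12\sum_i\mathbb E\log\det(\mathbf G_i\mathbf G_i^\top).\tag{11}$$

Combine (9)–(11), using $(p-q)\ln\frac p{p-q}\le q$. This gives
$$h(f\mid\Omega)\ge\frac{nN}2\log(2\pi ep)-I(f;y)-\frac{nN}2\log(8e)-\frac SL-\frac{4S}p.$$
The first term is at least $h(f)$, and $1/L\le4N/p$. The lemma follows. ∎

### C.2 Proof of Theorem 6.1

**Construction.** Put $p=d/2$ and $n=kn_0$, and rescale so that $\tau=p$. Draw independent
$$t_1,\dots,t_n\sim\mathcal N(0,\mathbf I_p),\qquad b_1,\dots,b_k\sim\mathcal N(0,\Lambda\mathbf I_p),$$
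where $\Lambda=C_1M^2p$ for a large absolute constant $C_1$. Client $i\le n$ has $\phi_i=(b_{\lceil i/n_0\rceil},t_i)$. Every other client has a model $(0,t_l)$, and each $l$ is used in this way at least $n_0$ times. The assignments are public.

Since $n_0N\ge2p$, pooled least squares recovers each $t_l$ and then each $b_a$, with error vanishing as $\sigma\to0$. This proves the first property.

**Error in $b$.** Let Bob simulate the first $n$ clients. The total communication is at most
$$2T\big(s+n\lceil s/d\rceil\big)\le3rd.$$
All information quantities below are conditional on the first halves $\mathbf A_i$ of Bob's designs. His labels are $y=f+\zeta$, where $\zeta_i=\mathbf A_ib_{\lceil i/n_0\rceil}+\xi_i$. As $\sigma>0$, this is the setting of Lemma C.1.

Let $\hat b_a$ be the average of the first halves of the outputs of the $n_0$ clients that use $b_a$. Suppose $\mathbb E\|\hat b-b\|^2\le\omega kp$ for some $0<\omega\le1$. We show that $\omega$ is bounded below.

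Let $b^0$ be the least-squares estimate of $b$ from $y$ and the $\mathbf A_i$. It has $\mathbb E\|b^0-b\|^2\le3kp$, so $\mathbb E\|\hat b-b^0\|^2\le8kp$. Let Bob append $\hat b+\sqrt\omega g$ to the transcript, with $g$ standard Gaussian. By the Gaussian entropy bound, this adds at most $\frac{kp}2\log(9/\omega)$ bits of information. The extended transcript $\Pi$ satisfies
$$h(b\mid y,\Pi)\le\frac{kp}2\log(4\pi e\omega).$$

Given $(y,t,\xi)$, the vectors $b_a$ are independent Gaussians. The precision of $b_a$ is $\Lambda^{-1}\mathbf I+\sum_i\mathbf A_i^\top\mathbf A_i/\|t_i\|^2$, summed over its $n_0$ clients. The expectation of this matrix is at most $3\mathbf I$. By Jensen's inequality,
$$h(b\mid y)\ge\frac{kp}2\log(2\pi e/3).$$

Finally, $I(b;\Pi\mid y)\le I(\zeta;\Pi\mid y)=I(f;\Pi\mid y)$. Apply Lemma C.1, using $nN\le rN\le3kp$ and $8N/p\le1/2$:
$$\frac{kp}2\log\frac1{6\omega}\le153\,kp+\frac{kp}4\log\frac9\omega.$$
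Thus $\omega\ge c_0$ for an absolute $c_0>0$.

**Passing to $\mathbf\Phi_k$.** Let $\mathbf P$ and $\mathbf Z$ be the upper and lower halves of $\mathbf\Phi$. By convexity, the upper halves of the outputs have total expected squared distance at least $c_0np$ from $\mathbf P$.

Let $\mathbf V$ project onto the top $k$ right singular vectors of $\mathbf\Phi$. The upper half of $\mathbf\Phi_k$ is $\mathbf P\mathbf V$. We have $\mathbf\Phi^\top\mathbf\Phi=\mathbf P^\top\mathbf P+\mathbf Z^\top\mathbf Z$ and $\|\mathbf\Phi-\mathbf\Phi_k\|_F\le\|\mathbf Z\|_F$. Therefore
$$\lambda_k(\mathbf P)\,\|\mathbf P(\mathbf I-\mathbf V)\|_F\le\|\mathbf P^\top\mathbf P(\mathbf I-\mathbf V)\|_F\le2\|\mathbf Z\|_F^2.$$
The matrices $\mathbf P$ and $\mathbf Z$ are independent, with $\mathbb E\lambda_k(\mathbf P)^{-2}\le1/\Lambda$ and $\mathbb E\|\mathbf Z\|_F^4\le3M^2p^2$. Hence $\mathbb E\|\mathbf P-\mathbf P\mathbf V\|_F^2\le12p/C_1$.

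For large $C_1$, the total expected squared error relative to $\mathbf\Phi_k$ is therefore at least $c_0np/4\ge c\tau kd/N$. Dividing by $M$ completes the proof. ∎
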